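# Estimating Average Treatment Effects by Fractional Imputation when the Full-Sample Estimator Need Not Be Asymptotically Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corder and Yang (2019) showed that fractional imputation of missing confounders gives an asymptotically linear and normal estimator of the average treatment effect. Their full-sample estimator solves a smooth estimating equation, and their number of imputations is infinite. We replace the estimating equation by a condition that is sufficient and, under positivity and a moment condition, also necessary. The condition covers propensity score matching with a fixed number of matches, which is not asymptotically linear with full data. Imputation removes the entire excess variance of matching, so the imputed estimator can be more precise than matching on the full data. We allow finitely many imputations and give a consistent variance estimator.

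## 1 Introduction

Observational studies often face two problems together. Treatment is not randomized, so the analyst must adjust for confounders, and some confounders are not recorded for every subject. A common response is to impute the missing values and then apply whichever estimator would have been used on full data. This paper asks for which estimators that procedure has the familiar large-sample behavior.

### 1.1 Missing Data

We assume that confounders are missing at random (MAR) in the sense of Rubin (1976), with arbitrary patterns. As in Corder and Yang (2019), imputation uses a correct parametric model for the full data, and the missingness probabilities are not modeled. Semiparametric methods such as that of Levis et al. (2025) estimate those probabilities and construct an estimator of their own. Here the analyst chooses the estimator.

### 1.2 Approaches to Inference after Imputation

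Rubin's (1987) variance formula can be inconsistent when the imputation and the analysis are uncongenial (Meng, 1994; Xie and Meng, 2017). Wang and Robins (1998) and Robins and Wang (2000) derived the correct limit for smooth estimating equations. Kim (2011) did so for fractional imputation (FI), and Corder and Yang (2019, Theorem 2) treated weighting estimators of the average treatment effect. Recent extensions, such as Yu et al. (2026), also rest on a linear expansion of the analysis.

Matching with a fixed number of matches has no such expansion, and Corder and Yang left it open. With full data, propensity score matching carries an excess variance (Abadie and Imbens, 2016), which disappears if the number of matches diverges (He and Han, 2023).

The closest work with missing confounders is Guan and Yang (2019). They give a martingale representation and a wild bootstrap for multiple imputation. Their matching estimator matches on the covariates, and its match counts remain in the representation. A widely used procedure instead refits the propensity score, matches in each completed data set, and averages the estimates. This procedure has been studied by simulation (Mitra and Reiter, 2016), and Ségalas et al. (2023) reported overcoverage of Rubin's intervals for a version of it. We know of no limit theorem for it.

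### 1.3 Fractional Imputation for General Estimators

Our condition allows the nonlinear remainder of the full-sample estimator to be as large as its linear part. It requires that re-imputing a vanishing fraction of the records averages the remainder out. This adapts the notion of noise sensitivity of Benjamini, Kalai and Schramm (1999). We prove the following.

1. Under this condition the FI estimator is asymptotically linear and normal (Theorem 1). The theorem of Corder and Yang is a special case (Corollary 1).
2. The condition is also necessary, under positivity and uniform integrability (Theorem 2).
3. Matching on a refitted propensity score satisfies it, and the limiting FI variance does not depend on the number of matches. Matching on the true score violates it (Theorem 3).
4. One variance formula is consistent for both weighting and matching (Corollary 2).

Section 2 gives notation and assumptions. Section 3 defines the estimator and presents the results. Section 4 works out an example, and Section 5 concludes. Theorem 3 is proved in the appendix.

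## 2 Setup and Notation

### 2.1 Treatment Effect Estimation Notation

Let $X$ be the confounders, $A\in\{0,1\}$ the treatment, and $Y=Y(A)$ the observed potential outcome. Write $Z=(X,A,Y)$ and $e(X)=\mathrm{pr}(A=1\mid X)$. The target is $\tau_0=E\{Y(1)-Y(0)\}$.

**Assumption 1 (Ignorability).** $Y(a)\perp A\mid X$ for $a=0,1$.

**Assumption 2 (Overlap).** $0<c_1\le e(X)\le c_2<1$ almost surely.

The $n$ subjects are independent and identically distributed. We write $P$ for the law of $Z$, $P_n$ for the sample mean, $G_ng=\sqrt n(P_ng-Eg)$, and $\|\cdot\|_q$ for the $L^q$ norm. An estimator is *asymptotically linear* if its error, multiplied by $\sqrt n$, equals $G_ng+o_p(1)$ for a fixed mean-zero $g\in L^2$.

### 2.2 Treatment Effect Estimation Under Fully Observed Data

A full-sample estimator is any measurable $T_n=T_n(Z_1,\dots,Z_n)$. Given a mean-zero $\varphi\in L^2(P)$, define the remainder $N_n$ by
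$$
W_n:=\sqrt n(T_n-\tau_0)=G_n\varphi+N_n. \tag{1}
$$

**Example 1 (Asymptotically linear estimators).** Here $N_n=o_p(1)$. Under their usual conditions, this includes inverse propensity weighting (IPW), augmented weighting (AIPW), and versions with machine-learned nuisance functions.

**Example 2 (Propensity score matching).** Fix $k\ge1$ and let $e(x;\theta)=\{1+\exp(-\theta^Tx)\}^{-1}$. Let $\mathcal M_i(\theta)$ contain the $k$ units of the opposite arm whose scores $e(X_j;\theta)$ are nearest to $e(X_i;\theta)$, with ties broken by index. Put
$$
T_n(\theta)=\frac1n\sum_{i=1}^n(2A_i-1)\Big(Y_i-\frac1k\sum_{j\in\mathcal M_i(\theta)}Y_j\Big).
$$
The estimator is $T_n=T_n(\hat\theta)$, where $\hat\theta$ is the logistic maximum likelihood estimator computed from the same $Z_1,\dots,Z_n$. We set $T_n=0$ when it is undefined.

### 2.3 Missing Data Notation

Let $R$ indicate which confounders are observed, and let $O=(R,X_{\rm obs},A,Y)$.

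**Assumption 3 (Missing at random).** For each pattern $r$, $\mathrm{pr}(R=r\mid Z)$ depends only on the components of $Z$ observed under $r$.

**Assumption 4 (Imputation model).** $Z$ has density $f(z;\eta_0)$ in a finite-dimensional family with common support. On a closed ball around $\eta_0$, $\log f$ is twice continuously differentiable in $\eta$, with Hessian bounded in norm by $b(z)$. The score $S$ at $\eta_0$ has mean zero, and $E\exp\{\epsilon(|S|+b)\}<\infty$ for some $\epsilon>0$.

The marginal law of the always-observed confounders may be left unspecified, since it cancels below. Under MAR, the conditional density $f(z\mid O;\eta)$ of the missing values is proportional to $f(z;\eta)$. We write
$$
\bar g=E(g\mid O),\qquad S_{\rm obs}=\bar S,\qquad S_{\rm mis}=S-\bar S,\qquad \mathcal I_{\rm obs}=\mathrm{Var}(S_{\rm obs}).
$$

## 3 Fractional Imputation

### 3.1 Implementing Fractional Imputation

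For each record, draw $M$ filled-in versions $Z_i^{(1)},\dots,Z_i^{(M)}$ independently from a fixed proposal $h(\cdot\mid O_i)$. Give them the weights of Kim (2011),
$$
\omega_{ij}(\eta)\propto f(Z_i^{(j)};\eta)/h(Z_i^{(j)}\mid O_i),\qquad \sum_j\omega_{ij}(\eta)=1,
$$
using equal weights if all the ratios vanish. Let $\mathcal D$ consist of the observed records and these draws, and let $\hat\eta$ be computed from $\mathcal D$.

A *completion* selects one version of each record, independently, with probabilities $\omega_{ij}(\hat\eta)$. Write $\hat E$ for expectation over completions given $\mathcal D$. The FI estimator is
$$
\hat\tau=\hat E\,T_n=\sum_{j_1,\dots,j_n}\Big\{\prod_i\omega_{ij_i}(\hat\eta)\Big\}T_n(Z_1^{(j_1)},\dots,Z_n^{(j_n)}). \tag{2}
$$
For a sample mean, this is the usual fractionally weighted mean. In general it can be approximated by drawing completions. The case $M=\infty$ means that completions are drawn from $\prod_if(\cdot\mid O_i;\hat\eta)$.

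**Assumption 5 (Fractional weights).**

(a) $\hat\gamma:=\sqrt n(\hat\eta-\eta_0)=G_n\iota+o_p(1)$ for a mean-zero $\iota(O)\in L^2$.

(b) If $M<\infty$, then $h>0$ wherever $f(\cdot\mid O;\eta_0)>0$, and $w=f(Z\mid O;\eta_0)/h(Z\mid O)$ satisfies $Ew^2<\infty$.

For the maximum likelihood estimator, (a) is the standard expansion with $\iota=\mathcal I_{\rm obs}^{-1}S_{\rm obs}$. For simulated likelihood it generally requires $M/\sqrt n\to\infty$ (Lee, 1995).

### 3.2 Characterizing the Full-Sample Estimators

For $J\subset\{1,\dots,n\}$, let
$$
\mathcal G_J=\sigma(O_1,\dots,O_n;\ Z_i,\ i\notin J).
$$
Conditioning on $\mathcal G_J$ averages only over the missing values of the records in $J$. We use two conditions, each for some nonrandom sets $J=J_n$ with $|J|=o(n)$.

**Condition R (The remainder averages out).** $\sup_nEN_n^2<\infty$ and $E(N_n\mid\mathcal G_J)\to0$ in probability.

**Condition G (The remainder is conditionally Gaussian).** For some $\nu\ge0$ and every real $u$, $E(e^{iuN_n}\mid\mathcal G_J)\to e^{-u^2\nu^2/2}$ in probability.

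If $\sup_nEN_n^2<\infty$, then G implies R by uniform integrability. Every estimator in Example 1 satisfies G with $J=\emptyset$ and $\nu=0$.

### 3.3 Asymptotic Results

**Theorem 1.** *Let Assumptions 3–5 hold, and let either $M=\infty$ or $M/(\sqrt n+|J|)\to\infty$. Define*
$$
\kappa=E(\varphi S_{\rm mis}),\qquad \psi=\bar\varphi+\kappa^T\iota,\qquad V=\mathrm{Var}(\psi).
$$

*(a) Under Condition R,*
$$
\sqrt n(\hat\tau-\tau_0)=G_n\psi+o_p(1)\to\mathcal N(0,V). \tag{3}
$$

*(b) Under Condition G, the law of $W_n-G_n\psi$ over completions converges weakly, in probability, to $\mathcal N(0,B)$, where*
$$
B=\mathrm{Var}(\varphi-\bar\varphi)+\nu^2 .
$$
*Hence any median of $T_n$ over completions satisfies (3), with no moment condition on $T_n$. The average of $T_n$ over a fixed number $L$ of independent completions is asymptotically normal with variance $V+B/L$.*

**Proof.** We first draw completions $Z^*$ with the weights $\omega_{ij}(\eta_0)$, and write $E_0$ for expectation over them given $\mathcal D$. Inside $E_0$ and $\hat E$, statistics are evaluated at the completion. Norms refer to the true law of $(O_i,Z_i)_{i\le n}$. When $M=\infty$, the approximation errors involving $M$ below are zero.

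*Step 1: one completion.* Let $v=E(w\mid O)\ge1$. Under the proposal, $w$ has conditional mean 1 and second moment $v$. Let $\tilde w_i$ be the average of the $M$ values of $w$ for record $i$, and let $\mathcal E_i=\{\tilde w_i\ge1/2\}$. The exponential lower-tail bound for nonnegative summands gives
$$
\mathrm{pr}(\mathcal E_i^c)\le Ee^{-M/(8v)}\le C\,Ev^2/M^2 .
$$
By symmetry of the draws, the law of $(O_i,Z_i^*)$ restricted to $\mathcal E_i$ has density
$$
\rho(o,z)=E\{\tilde w_i^{-1}1_{\mathcal E_i}\mid O_i=o,\ Z_i^{(1)}=z\}\in[0,2]
$$
with respect to the true law. For $x\ge0$ we have $|x^{-1}1(x\ge\frac12)-1+(x-1)|\le8(x-1)^2$. Together with $|\rho-1|\le1$, this gives $|\rho-1|\le C(w+v)/M$.

Since $E\rho\le1$, for every $q\ge2$,
$$
E\rho^q\le1+C_qE(\rho-1)^2=1+O(M^{-2}).
$$
Thus $\mathcal E=\bigcap_i\mathcal E_i$ has probability tending to one, and $\prod_i\rho(O_i,Z_i)$ is bounded in every $L^q$. In particular, a statistic that is $o_p(1)$ under the true law is $o_p(1)$ at $Z^*$.

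*Step 2: changing the weights.* Put $\Lambda=\prod_if(Z_i^*;\hat\eta)/f(Z_i^*;\eta_0)$, so that $\hat E\Phi=E_0(\Phi\Lambda)/E_0\Lambda$. On $\{|\hat\gamma|\le H\}$,
$$
|\log\Lambda|\le\Xi:=H|G_nS|+H^2P_nb .
$$
By Assumption 4, $\limsup_n\|e^\Xi\|_q<\infty$ for every $q$. Jensen's inequality gives $1/E_0\Lambda\le E_0e^\Xi$. Step 1 and the inequalities of Hölder and Markov now yield
$$
E_0\Lambda^2=O_p(1),\qquad 1/E_0\Lambda=O_p(1),\qquad \hat E|\Phi|=O_p(\|\Phi\|_q)\quad(q>1). \tag{4}
$$
The constants in the last bound do not depend on the statistic $\Phi$ of $(O_i,Z_i)_{i\le n}$.

*Step 3: two completions.* We use the two-copy device of Hoeffding (1952). Let $Z^{**}$ be a second completion, independent of $Z^*$ given $\mathcal D$. Condition only on $O_i$, and restrict to the event that different versions of record $i$ are selected. Relative to two independent draws from $f(\cdot\mid O_i;\eta_0)$, the pair $(Z_i^*,Z_i^{**})$ has density
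$$
M(M-1)\,E\Big(w+w'+\sum_{j=3}^Mw_j\Big)^{-2}\ \ge\ \frac{M(M-1)}{(M+w+w')^2}\ \ge\ 1-\frac{1+2w+2w'}M .
$$
Here $w,w'$ are the ratios at the two selected values, and the first inequality is Jensen's. The pair is therefore within total variation distance $(1+4v)/M$ of two independent draws. This has two consequences.

First, let $\Phi_n$ be uniformly bounded with $E(\Phi_n\mid\mathcal G_J)=0$. Then
$$
E_0(\Phi_n\mid Z_i^*,\ i\notin J)\to0\quad\text{in mean square}. \tag{5}
$$
Indeed, the mean square is the expectation of a product of two copies of $\Phi_n$, one conjugated, that share the selections outside $J$. Replacing the pairs in $J$ by independent draws changes it by $O(|J|/M)$. After this replacement, the conditional mean of each copy is zero, apart from the vanishing event $\bigcup_{i\notin J}\mathcal E_i^c$.

Second, let $\xi=(\varphi-\bar\varphi,S_{\rm mis})$, $\Sigma=\mathrm{Var}(\xi)$, and $Q=(Q_\varphi,Q_S)=n^{-1/2}\sum_i\xi_i$. The vectors $1_{\mathcal E_i}(\xi_i^*,\xi_i^{**})$ are independent and identically distributed. Each half has mean $E\{\xi(\rho-1)\}=O(1/M)=o(n^{-1/2})$, and its square is uniformly integrable because $\rho\le2$. The joint law converges to that of two conditionally independent copies of $\xi$, which are uncorrelated.

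By Lindeberg's theorem, $(Q^*,Q^{**})$ converges to two independent $\mathcal N(0,\Sigma)$ vectors. Hence
$$
E_0e^{iu^TQ}\to e^{-u^T\Sigma u/2}\quad\text{in mean square}. \tag{6}
$$

*Step 4: tilting.* This step is a conditional form of Le Cam's third lemma. Taylor expansion and Step 1 give
$$
\log\Lambda=\hat\gamma^TQ_S+a_n+o_p(1),\qquad a_n=\hat\gamma^TG_nS_{\rm obs}+\tfrac12\hat\gamma^TE(\partial_\eta^2\log f)\hat\gamma .
$$
Both $a_n$ and $\hat\gamma$ are $\mathcal D$-measurable and tight. Let $Q^\circ$ omit from $Q$ the terms in $J$, and put $\Lambda^\circ=\exp(\hat\gamma^TQ_S^\circ+a_n)$. Since $|J|=o(n)$, we have $Q-Q^\circ=o_p(1)$. Thus, for each fixed $H$,
$$
E_0|\Lambda-\min(\Lambda^\circ,H)|\le E_0\Lambda^2/H+o_p(1).
$$
Neither $Q^\circ$ nor $\Lambda^\circ$ depends on the selections in $J$. Apply (5) and (6) with the truncated ratio, and then let $H\to\infty$, using (4). For $\Phi_n$ as in (5), we obtain
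$$
\hat E(\Phi_ne^{iu^TQ})=o_p(1),\qquad 
\hat Ee^{iu^TQ}=\exp\{iu^TE(\xi S_{\rm mis}^T)\hat\gamma-u^T\Sigma u/2\}+o_p(1). \tag{7}
$$

*Step 5: conclusion.* At a completion, $W_n=G_n\bar\varphi+Q_\varphi+N_n$.

For (b), take $\Phi_n=e^{iu'N_n}-E(e^{iu'N_n}\mid\mathcal G_J)$ in (7). By (4) and Condition G, the conditional expectation may be replaced by $e^{-u'^2\nu^2/2}$. So the law over completions of $(Q-E(\xi S_{\rm mis}^T)\hat\gamma,\ N_n)$ converges to $\mathcal N(0,\Sigma)\otimes\mathcal N(0,\nu^2)$. The first coordinate of the shift is $\kappa^T\hat\gamma$, which proves (b).

For (a), (4) gives $\hat E|Q_\varphi|^{3/2}=O_p(1)$. Therefore (7) implies $\hat EQ_\varphi=\kappa^T\hat\gamma+o_p(1)$. Next, let $N_n'=N_n1(|N_n|\le H)$ and $\Phi_n=N_n'-E(N_n'\mid\mathcal G_J)$. Condition R gives $\|N_n-\Phi_n\|_{3/2}\le CH^{-1/3}+o(1)$, and (7) gives $\hat E\Phi_n=o_p(1)$. Using (4) and letting $H\to\infty$, we get $\hat EN_n=o_p(1)$. ∎

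**Corollary 1.** *Let $U=g(Z;\eta)-\tau$ be the IPW or AIPW estimating function. Suppose that $g$ and its first two derivatives in $\eta$ have a square-integrable envelope near $\eta_0$. Let Assumptions 1–5 hold with $\iota=\mathcal I_{\rm obs}^{-1}S_{\rm obs}$, and let $M=\infty$ or $M/\sqrt n\to\infty$. Then the root of the fractionally weighted estimating equation is asymptotically linear, with influence function*
$$
\bar U+\{E(US_{\rm mis})+E(\partial_\eta U)\}^T\mathcal I_{\rm obs}^{-1}S_{\rm obs}.
$$

**Proof.** The root is $\hat EP_ng(\cdot\,;\hat\eta)$. Expand $g$ about $\eta_0$ and apply Theorem 1(a) to the sample means of $g$ and $\partial_\eta g$, each centered at its own expectation. The quadratic remainder is $O_p(1/n)$ by (4). ∎

**Remark 1.** This is Theorem 2 of Corder and Yang, with explicit conditions and finite $M$. Their formula omits $E(\partial_\eta U)$, which is zero for AIPW but generally not for IPW.

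The next result shows that Condition R cannot be weakened.

**Theorem 2.** *Let $M=\infty$ and let Assumptions 3 and 4 hold. Suppose that the probability of a complete record given $Z$ is at least $c_0>0$, and that $W_n^2$ is uniformly integrable. The following are equivalent.*

*(i) $\hat\tau$ is asymptotically linear for every $\hat\eta$ satisfying Assumption 5(a).*

*(ii) $\hat\tau$ is asymptotically linear for $\hat\eta=\eta_0$.*

*(iii) Condition R holds for some $\varphi$ and some $J_n$.*

**Proof.** Theorem 1 gives (iii)⇒(i), and (i)⇒(ii) is the case $\iota=0$.

Assume (ii). By uniform integrability, $E(W_n\mid O_1,\dots,O_n)-G_n\psi\to0$ in $L^2$ for some mean-zero $\psi$. Put $g_{ni}=\sqrt nE(W_n-EW_n\mid Z_i)$. Projection onto sums of functions of single records gives $n^{-1}\sum_i\|\bar g_{ni}-\psi\|_2^2\to0$.

Since $\bar g=g$ on complete records, $\|\bar g\|_2^2\ge c_0\|g\|_2^2$. The map $g\mapsto\bar g$ therefore has closed range, and $\psi=\bar\varphi$ for some $\varphi$. With this $\varphi$ in (1),
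$$
\epsilon_n:=\|E(N_n\mid O_1,\dots,O_n)\|_2\to0 .
$$

The operator $\Pi g=E(\bar g\mid Z)$ is self-adjoint on $L^2(P)$, with spectrum in $[c_0,1]$. Let $\Pi_i$ be its action on coordinate $i$. These operators commute, and
$$
\|E(N_n\mid\mathcal G_J)\|_2^2=\Big\langle N_n,\prod_{i\in J}\Pi_i\,N_n\Big\rangle .
$$
Put each index in $J$ independently with probability $\delta$. For $x\in[c_0,1]$ we have $1-\delta+\delta x\le e^{-\delta(1-x)}\le x^{c_0\delta}$. The joint spectral theorem and Jensen's inequality give
$$
E_J\|E(N_n\mid\mathcal G_J)\|_2^2\le\Big\langle N_n,\Big(\prod_{i=1}^n\Pi_i\Big)^{c_0\delta}N_n\Big\rangle\le\epsilon_n^{2c_0\delta}\|N_n\|_2^{2-2c_0\delta}.
$$
Choose $\delta=\delta_n\to0$ slowly enough that the right side tends to zero. By Markov's inequality, some set $J_n$ has $|J_n|\le3n\delta_n$ and a squared norm at most three times this bound. This is Condition R. ∎

We now turn to matching. Write
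$$
S_e=X\{A-e(X)\},\qquad \mathcal I_e=\mathrm{Var}(S_e),\qquad m_\theta(a,t)=E\{Y\mid A=a,\ e(X;\theta)=t\},
$$
and $\theta\wedge\theta'=\theta_1\theta_2'-\theta_2\theta_1'$.

**Assumption 6 (Matching).**

(a) $X$ is bounded and may contain a constant, $E(XX^T)$ is nonsingular, and $e(X)=e(X;\theta_0)$. For each $q$, $E(|Y|^q\mid X,A)$ is bounded.

(b) The first two coordinates of $X$ have a bounded conditional density given the others.

(c) For $\theta$ near $\theta_0$, $e(X;\theta)$ has a density $g_\theta$ of uniformly bounded total variation on $\mathbb R$. Also, $m_\theta(a,t)$ has a version that is Lipschitz in $(\theta,t)$.

(d) $\zeta=\theta_0\wedge\mathcal I_e^{-1}S_e$ is not almost surely a function of $O$.

**Remark 2.** Part (d) says that imputation moves the direction of $\hat\theta$. It holds if $(\theta_{01},\theta_{02})\ne0$ and some confounder has a nonzero coefficient, a conditional density given the rest of $Z$, and an almost surely positive probability of being missing.

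To see this, note that $\zeta=(a^TX)\{A-e(X)\}$ for some $a\ne0$. This is analytic in that confounder and tends to zero in one direction. If it were a function of $O$, it would be constant in that confounder, and hence zero, on records lacking it. Then $a^TX=0$ almost surely, contradicting (a).

For $z=(x,a,y)$ and a given $\theta$, put
$$
t=e(x;\theta),\qquad s=2a-1,\qquad o=\{(1-t)/t\}^{s},\qquad \varepsilon=y-m_\theta(a,t),
$$
$$
\varphi_\theta(z)=m_\theta(1,t)-m_\theta(0,t)-\tau_0+s(1+o)\varepsilon .
$$
At $\theta=\theta_0$, define
$$
\varphi=\varphi_{\theta_0}-E(\varphi_{\theta_0}S_e^T)\mathcal I_e^{-1}S_e,\qquad \nu^2=k^{-1}E\{(o+o^2/2)\varepsilon^2\}. \tag{8}
$$
The full-data variance of Abadie and Imbens (2016) equals $\mathrm{Var}(\varphi)+\nu^2$. The variance of He and Han (2023) for diverging $k$ equals $\mathrm{Var}(\varphi)$.

**Theorem 3.** *Let Assumptions 1, 2 and 6 hold, and fix $k\ge1$.*

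*(a) The matching estimator $T_n(\hat\theta)$ satisfies Conditions R and G, with $\varphi,\nu$ as in (8) and $|J|=\lceil n^{2/5}\rceil$. Moreover $\sup_nEW_n^4<\infty$. Consequently, if Assumptions 3–5 hold and $M=\infty$ or $M/\sqrt n\to\infty$, its FI version satisfies*
$$
\sqrt n(\hat\tau-\tau_0)=G_n(\bar\varphi+\kappa^T\iota)+o_p(1),
$$
*and the limiting variance involves neither $k$ nor $\nu$.*

*(b) If $\nu>0$, the estimator $T_n(\theta_0)$ violates Condition R for every $\varphi$ and $J_n$.*

The reason for (a) is a difference of scales. Neighboring scores are about $n^{-1}$ apart, while re-imputing $n^{2/5}$ records moves $\hat\theta$ by about $n^{-4/5}$. This changes the matches throughout the sample, including matches between complete records, and leaves the linear part essentially fixed. The main difficulty in the proof is that $\hat\theta$ depends on the units being matched.

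**Remark 3.** If $E(Y\mid X,A)$ depends on $X$ only through $e(X)$, then $\varphi$ is the AIPW influence function. FI with a single match is then asymptotically equivalent to the AIPW estimator of Corder and Yang.

### 3.4 Variance Estimation

The term $\nu^2$ appears both in the full-data variance $\sigma^2=\mathrm{Var}(\varphi)+\nu^2$ and in the between-completion variance $B$. It does not appear in $V$. A rule that adds these variances therefore includes a spurious $2\nu^2$, whereas subtracting them removes it. The formula below rearranges a variance of the type found by Robins and Wang (2000). Its validity without asymptotic linearity is the new point.

**Corollary 2.** *In the setting of Theorem 1(b), suppose $\sup_nEW_n^4<\infty$ and $\iota=\mathcal I_{\rm obs}^{-1}S_{\rm obs}$. Let $\hat{\mathcal I}$ be consistent for $\mathcal I_{\rm obs}$. Let $\hat\sigma^2$ and $\hat d$ be consistent full-sample estimators of $\sigma^2$ and $d=E(\varphi S)$, evaluated at one completion. Using moments over completions, put*
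$$
\hat B=n\,\widehat{\mathrm{Var}}(T_n),\qquad 
\hat\kappa=\widehat{\mathrm{Cov}}\Big\{T_n,\sum_i\partial_\eta\log f(Z_i;\hat\eta)\Big\}.
$$
*Then*
$$
\hat V=\hat\sigma^2-\hat B+\hat\kappa^T\hat{\mathcal I}^{-1}(2\hat d-\hat\kappa)\to V\quad\text{in probability}.
$$

**Proof.** Applying (4) to indicators shows that $\hat\sigma^2$ and $\hat d$ remain consistent at a completion.

The total score divided by $\sqrt n$ equals $Q_S$ plus a $\mathcal D$-measurable term plus $o_p(1)$. Its norm is at most $|G_nS|+|\hat\gamma|P_nb$. By (4), its third absolute moment over completions is $O_p(1)$, as is that of $W_n$. The joint limit in Step 5 therefore gives $\hat B\to B$ and $\hat\kappa\to\kappa$.

Finally, $\sigma^2-B=\mathrm{Var}(\bar\varphi)$ and $E(\bar\varphi S_{\rm obs})=d-\kappa$. Expanding $\mathrm{Var}(\psi)$ gives the result. ∎

For matching, (8) expresses $\sigma^2$ and $d$ through the model parameters and two one-dimensional regressions, so both can be estimated by substitution.

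## 4 An Analytic Example

Let $X=(X_1,X_2,1)$, with $(X_1,X_2)$ uniform on $[-1,1]^2$, and let $\theta_0=\epsilon(1,2,0)$ with $\epsilon>0$. Let $Y=\tau_0A+\varepsilon$ with an independent standard normal error. Delete $X_2$ completely at random with probability $1/2$. Impute using the uniform law of the confounders, with logistic and normal linear models fitted by maximum likelihood. Here $m_\theta(a,t)=\tau_0a$, and Assumption 6 holds by Remark 2.

We evaluate the asymptotic variances for $k=1$ as $\epsilon\downarrow0$. Then $\varphi\to2(2A-1)\varepsilon$ in $L^2$, and this limit is a function of $O$. Also, $\mathcal I_{\rm obs}$ is at least half the full-data information. Hence $\kappa\to0$, $V\to4$, and both $B$ and $\nu^2$ tend to $3/2$.

| Quantity | Limit |
|---|---|
| Variance of matching with full data, $\sigma^2$ | $5.5$ |
| Variance of the average over $L$ completions | $4+1.5/L$ |
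| Variance of the FI estimator, $V$ | $4$ |
| Within plus between variance, $\sigma^2+B$ | $7$ |

With half the values of $X_2$ missing, two completions already improve on matching with full data. A nominal 95% interval around $\hat\tau$ based on $\sigma^2+B$ has limiting coverage of about 99%. The interval based on $\hat V$ has limiting coverage 95%.

## 5 Summary and Future Work

Asymptotic linearity after fractional imputation does not require a linear full-sample estimator. Under the hypotheses of Theorem 2, it is equivalent to the remainder averaging out when a vanishing fraction of records is re-imputed. Matching on a refitted propensity score has this property.

Like the theorem they extend, these results assume a correct parametric imputation model. For finite $M$ we have also taken the proposal to be fixed. Matching without replacement is not treated here, nor is the limit law when part of the remainder survives imputation.

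## Appendix

### A1 Conventions and Locality of Matching

Write $F\prec a_n$, or $F=O_\prec(a_n)$, if $\|F\|_q\le C_{q,\epsilon}n^\epsilon a_n$ for all $q\ge1$ and $\epsilon>0$, uniformly in nonrandom indices. Such bounds multiply, and they are preserved by conditional expectation and by maxima over $n^{O(1)}$ indices. For example, $\max_i|Y_i|\prec1$.

An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. All statistics to which we apply $\prec$ have polynomially bounded $L^q$ norms. We may therefore discard polynomially many uniformly negligible events.

Let $F$ depend on at most $n$ independent units, let $F^{-i}$ not depend on unit $i$, and let $E_i$ integrate out that unit. Then
$$
F-F^{-i}\prec a_n\ \text{ and }\ E_i(F-F^{-i})^2\prec a_n^2/n\ \text{ for all }i
\quad\Longrightarrow\quad F-EF\prec a_n. \tag{A1}
$$
Indeed, the Doob martingale differences $D_i$ of $F$ satisfy $D_i\prec a_n$ and $E(D_i^2\mid\mathcal F_{i-1})\prec a_n^2/n$. Now apply, with $q$ arbitrarily large, the inequality of Burkholder (1973),
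$$
E\Big|\sum D_i\Big|^q\le C_q\Big[E\Big\{\sum E(D_i^2\mid\mathcal F_{i-1})\Big\}^{q/2}+\sum E|D_i|^q\Big].
$$

We also use Le Cam's Poisson approximation. The points of a sample of size $n'$ that fall in a set of probability $p$ are within total variation distance $n'p^2$ of a Poisson process with the same intensity.

Let $\Theta_n$ be the ball of radius $n^{-1/3}$ around $\theta_0$, and let $\mathcal T_n$ be its intersection with a lattice of mesh $n^{-4}$. Below, $\theta\in\Theta_n$ and $\mathcal S$ is an independent sample of between $n/2$ and $n$ units. Let $K_i$ be the number of times unit $i$ is used as a match within $\mathcal S$, taken as zero if matching is undefined. Put
$$
N(\theta;\mathcal S)=n^{-1/2}\sum_{i\in\mathcal S}s_i(K_i/k-o_i)\varepsilon_i,\qquad
\Delta_\theta(z;\mathcal S)=\sqrt n\{N(\theta;\mathcal S\cup\{z\})-N(\theta;\mathcal S)\}.
$$
Let $K_z$ be the match count of the added unit $z$. The absolute changes in the other counts sum to at most $k+K_z$.

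Call $\mathrm{pr}\{e(X;\theta)\le e(x;\theta)\}$ the *rank* of $x$, and put $\ell=(\log n)^2/n$. By overlap and Chernoff's bound, outside a negligible event every rank interval of length $\ell$ contains at least $k+1$ units of each arm and $O(\log^2n)$ units in all. On this event:

- **(L1)** The $k+1$ nearest opposite-arm units of any point are within $\ell$ of it in rank.
- **(L2)** Let $\mathcal B_\theta(z)$ be the slab of points within $2\ell$ of $z$ in rank. It has probability at most $4\ell$, and $\Delta_\theta(z;\mathcal S)=\Delta_\theta(z;\mathcal S\cap\mathcal B_\theta(z))$.

For (L2), only units within $\ell$ of $z$ can use $z$ as a match, and their matches lie in the slab. For any finite configuration $\mathcal S'$,
$$
|\Delta_\theta(z;\mathcal S')|\le C(1+|\mathcal S'|)(1+|y|+\max_{\mathcal S'}|Y_j|).
$$
Hence $\Delta_\theta(z;\mathcal S)\prec1+|y|$. The same bound holds when the points in the slab are replaced by their Poisson approximation.

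### A2 Matching at a Fixed Coefficient

Put $\lambda_n=n^{-1/50}$ and $\delta=n^{-24/25}$. Call $z$ *good* for $\theta$ if $g_\theta(t)\ge\lambda_n$ and the variation of $g_\theta$ on the window $[t-\delta,t+\delta]$ is at most $n^{-1/3}$.

The density $g_\theta$ is bounded, and the integral over $t$ of its variation on the window is $O(\delta)$. So the points that are not good have probability at most $\lambda_n+C\delta n^{1/3}=O(\lambda_n)$.

**Lemma A1.** *$K_z$ has a uniformly exponential tail, and $E\Delta_\theta(z;\mathcal S)=s\varepsilon\,E(K_z/k-o)$. For good $z$,*
$$
E(K_z/k-o)=O(n^{-1/4}),\qquad E(K_z/k-o)^2=(o+o^2/2)/k+O(n^{-1/4}).
$$

**Proof.** The units that use $z$ lie between its $k$th same-arm neighbors on the two sides. Given the scores, the arms are independent with probabilities in $[c_1,c_2]$. Thus $K_z$ is dominated by a sum of $2k$ geometric variables. The formula for $E\Delta_\theta$ holds because the other residuals are centered given all scores and arms.

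Let $z$ be good. Since $\mathrm{pr}\{A=1\mid e(X;\theta)=t'\}=t'+O(n^{-1/3})$, the joint densities of score and arm on the window differ by $O(n^{-1/3})$ from the constants $g_\theta(t)t$ and $g_\theta(t)(1-t)$. The scores in the window are therefore within total variation distance
$$
C(n\delta^2+n\delta\,n^{-1/3})=O(n^{-22/75})
$$
of two independent homogeneous Poisson processes. The intensity of the opposite arm is $o$ times that of the arm of $z$.

Each half of the window has an expected count of at least $cn^{1/50}$ in each arm. So the window determines $K_z$ outside a negligible event.

In the Poisson model, $z$ is used by the opposite-arm points lying between two midpoints, namely those between $t$ and its $k$th same-arm neighbor on each side. Hence $K_z$ is Poisson with random mean $o\Gamma_{2k}/2$, where $\Gamma_{2k}$ is gamma with shape $2k$ and scale one. Its mean is $ko$ and its variance is $k(o+o^2/2)$, in agreement with Abadie and Imbens (2006). The exponential tails convert the total variation bound into the stated moment bounds. ∎

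Let $J=\{1,\dots,\lceil n^{2/5}\rceil\}$ and $N^\circ(\theta)=N(\theta;\{Z_i:i\notin J\})$.

**Lemma A2.** *For each $q$, $\sup_{\theta\in\Theta_n}\|N^\circ(\theta)\|_q=O(1)$. For every sequence $\theta_n\in\Theta_n$, $N^\circ(\theta_n)\to\mathcal N(0,\nu^2)$.*

**Proof.** Given the scores and arms, the summands are independent and centered. The Marcinkiewicz–Zygmund inequality and Lemma A1 give the moment bound.

The conditional variance is $n^{-1}\sum_i(K_i/k-o_i)^2E(\varepsilon_i^2\mid A_i,t_i)$. Removing a unit changes it by $O_\prec(1/n)$, so by (A1) it is within $O_\prec(n^{-1/2})$ of its mean. That mean tends to $\nu^2$ by Lemma A1 and Assumption 6(c). The conditional third absolute moments sum to $O_p(n^{-1/2})$. Lyapunov's theorem completes the proof. ∎

### A3 Averaging over Coefficients

Call a probability measure $\pi$ on $\mathcal T_n$ *spread* if
$$
(\pi\otimes\pi)\{|\theta\wedge\theta'|\le n^{-9/10}\}\le\lambda_n .
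$$

**Lemma A3.** *Let $\chi(x)$ be $\cos ux$, $\sin ux$ or $x^4$. Uniformly over nonrandom spread measures $\pi$,*
$$
\int\big[\chi\{N^\circ(\theta)\}-E\chi\{N^\circ(\theta)\}\big]\,\pi(d\theta)\prec\lambda_n^{1/2}.
$$

**Proof.** Define
$$
\Gamma(\theta,\theta';\mathcal S)=\int\Delta_\theta(z;\mathcal S)\Delta_{\theta'}(z;\mathcal S)\,P(dz).
$$
Always $\Gamma\prec1$. We first show that
$$
\Gamma(\theta,\theta';\mathcal S)\prec\lambda_n\qquad\text{if }|\theta\wedge\theta'|>n^{-9/10}. \tag{A2}
$$

By (L2), removing unit $j$ changes the integrand only on $\mathcal B_\theta(Z_j)\cup\mathcal B_{\theta'}(Z_j)$. This set has probability at most $8\ell$, and $E(Y^2\mid X)$ is bounded. The change in $\Gamma$ is thus $O_\prec(1/n)$, and (A1) gives $\Gamma-E\Gamma\prec n^{-1/2}$.

Points that fail to be good for $\theta$ or for $\theta'$ contribute $O_\prec(\lambda_n)$ to $E\Gamma$. Suppose $z$ is good for both. Each half of its window has probability at least $\delta\lambda_n/2$, which exceeds $2\ell$ for large $n$. Hence
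$$
\mathcal B_\theta(z)\subset\{z':|\theta^T(x'-x)|\le C\delta\},
$$
and likewise for $\theta'$. Fix all but the first two coordinates of $x'$. The two strips then meet in a parallelogram of area $O(\delta^2/|\theta\wedge\theta'|)$. By Assumption 6(b),
$$
nP\{\mathcal B_\theta(z)\cap\mathcal B_{\theta'}(z)\}\le Cn\delta^2n^{9/10}=C\lambda_n .
$$

Replace the sample in the union of the slabs by a Poisson process, at total variation cost $O(n\ell^2)$. For one slab, redraw the points in the intersection independently, at cost $O(\lambda_n)$. The configurations in the two slabs are now independent. By (L2) and Hölder's inequality with arbitrarily high moments,
$$
E(\Delta_\theta\Delta_{\theta'})=E\Delta_\theta\,E\Delta_{\theta'}+O_\prec\{\lambda_n(1+|y|)^2\}.
$$
By Lemma A1, the product of means is $O\{n^{-1/2}(1+|y|)^2\}$. Integrating over $z$ proves (A2).

Now let $F=\int\chi\{N^\circ(\theta)\}\pi(d\theta)$. Let $\mathcal S_i$ be the units outside $J\cup\{i\}$, and let $F^{-i}$ be the same integral computed from $\mathcal S_i$. Taylor's theorem gives
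$$
F-F^{-i}=n^{-1/2}\int\chi'\{N(\theta;\mathcal S_i)\}\,\Delta_\theta(Z_i;\mathcal S_i)\,\pi(d\theta)+O_\prec(1/n).
$$
The factor $\chi'$ is $O_\prec(1)$ and does not depend on $Z_i$. Thus $F-F^{-i}\prec n^{-1/2}$, and
$$
E_i(F-F^{-i})^2\le\frac2n\iint\big|\chi'\{N(\theta;\mathcal S_i)\}\chi'\{N(\theta';\mathcal S_i)\}\Gamma(\theta,\theta';\mathcal S_i)\big|\,\pi(d\theta)\pi(d\theta')+O_\prec(n^{-2}).
$$
Because $\pi$ is spread, (A2) and Minkowski's inequality bound this by $O_\prec(\lambda_n/n)$. Apply (A1). ∎

### A4 Expansion at the Fitted Coefficient

We record the standard behavior of the logistic fit. By Hoeffding's inequality, the average score and the centered average Hessian at $\theta_0$ are $O_\prec(n^{-1/2})$. The third derivatives are bounded. Hence, outside a negligible event, the eigenvalues of the log-likelihood Hessian on $\Theta_n$ lie in $[-Cn,-cn]$, and by concavity $|\hat\theta-\theta_0|\le n^{-2/5}$.

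Let $\tilde\theta$ be any $\mathcal T_n$-valued statistic with $|\tilde\theta-\hat\theta|\le Cn^{-4}$ outside a negligible event. Expanding the score equation gives
$$
\tilde\theta-\theta_0=\mathcal I_e^{-1}P_nS_e+O_\prec(1/n). \tag{A3}
$$

**Lemma A4.** *For such $\tilde\theta$, the remainder in (1), with $\varphi$ from (8), satisfies $N_n-N^\circ(\tilde\theta)\prec n^{-1/10}$.*

**Proof.** We first replace $\hat\theta$ by $\tilde\theta$. Fix $\theta\in\mathcal T_n$. Call three distinct units $(i,j,l)$ *tied* if $\big||t_i-t_j|-|t_i-t_l|\big|\le C'n^{-4}$, for a sufficiently large $C'$. A given triple is tied with probability $O(n^{-4})$. The probability of $D$ disjoint tied triples is therefore at most $(C/n)^D$. Outside a negligible event, a maximal disjoint family has at most $\log n$ triples, for every $\theta\in\mathcal T_n$.

Suppose that moving $\theta$ by at most $Cn^{-4}$ changes $\mathcal M_i$. Then $i$ and its $k$th and $(k+1)$th nearest opposite-arm units form a tied triple, which must meet the maximal family. By (L1), only $O(\log^3n)$ units $i$ can be affected. Hence $T_n(\hat\theta)-T_n(\tilde\theta)\prec1/n$.

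Next, for fixed $\theta$, substitute $Y_j=m_\theta(A_j,t_j)+\varepsilon_j$ into $T_n(\theta)$. As in Abadie and Imbens (2006), what remains is a sum of matching discrepancies. By (L1), each point of $[0,1]$ lies on $O(\log^2n)$ of the segments joining matched scores. Their total length is thus $O(\log^2n)$. Since $m_\theta$ is Lipschitz,
$$
\sqrt n\{T_n(\theta)-\tau_0\}=\sqrt nP_n\varphi_\theta+N(\theta;\{Z_1,\dots,Z_n\})+O_\prec(n^{-1/2}). \tag{A4}
$$
Removing the units of $J$ one at a time changes the second term by $O_\prec(|J|/\sqrt n)=O_\prec(n^{-1/10})$.

For the first term, $|\varphi_\theta-\varphi_{\theta_0}|\le Cn^{-1/3}(1+|Y|)$, so $G_n(\varphi_\theta-\varphi_{\theta_0})\prec n^{-1/3}$. Let $\mu_a=E(Y\mid X,A=a)$. Ignorability gives
$$
E\varphi_\theta=E\Big[\{e(X)-t\}\Big\{\frac{\mu_1-m_\theta(1,t)}t+\frac{\mu_0-m_\theta(0,t)}{1-t}\Big\}\Big]
=-c_*^T(\theta-\theta_0)+O(n^{-2/3}),
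$$
where, with $e=e(X)$,
$$
c_*=E\big(X[(1-e)\{\mu_1-m_{\theta_0}(1,e)\}+e\{\mu_0-m_{\theta_0}(0,e)\}]\big)=E(\varphi_{\theta_0}S_e).
$$
All these bounds hold for the maximum over $\mathcal T_n$. Evaluate them at $\tilde\theta$ and use (A3). ∎

### A5 Proof of Theorem 3

*Part (a).* We wish to apply Lemma A3 to the conditional law of the fitted coefficient given $\mathcal G_J$. That law depends on the units that define $N^\circ$. We show that, after rounding, it depends on them only through a statistic with polynomially many values. A union bound then suffices, as in the description-length arguments of Dwork et al. (2015).

*Step 1: reduction to finitely many laws.* Take the Taylor polynomial of degree 24 at $\theta_0$ of the logistic log-likelihood of the units outside $J$. Round its coefficients to multiples of $n^{-8}$, and call the result $\hat p$. The coefficients are $O(n)$, so $\hat p$ belongs to a nonrandom set $\mathcal P_n$ of size $n^{O(1)}$. Its error on $\Theta_n$ is $O(n\cdot n^{-25/3}+n^{-8})=O(n^{-7})$.

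For $p\in\mathcal P_n$, let $\theta_p$ maximize over $\mathcal T_n$ the sum of $p$ and the log-likelihood of the units in $J$, with a fixed rule for ties. Put $\tilde\theta=\theta_{\hat p}$.

Outside a negligible event, the lattice point nearest to $\hat\theta$ loses $O(n\cdot n^{-8})$ in log-likelihood. So $\tilde\theta$ loses $O(n^{-7})$, and strong concavity gives $|\tilde\theta-\hat\theta|\le Cn^{-4}$. Thus (A3) and Lemma A4 apply.

Let $\pi_p$ be the conditional law of $\theta_p$ given $(O_i)_{i\in J}$. The family $(\pi_p)$ is independent of the units outside $J$. Given $\mathcal G_J$, the process $N^\circ$ is fixed and $\tilde\theta$ has law $\pi_{\hat p}$. Apply Lemma A3 conditionally on $(O_i)_{i\in J}$ and take the maximum over $p$:
$$
\max_{p\in\mathcal P_n}1(\pi_p\text{ is spread})\,\Big|\int\big[\chi\{N^\circ(\theta)\}-E\chi\{N^\circ(\theta)\}\big]\pi_p(d\theta)\Big|\prec\lambda_n^{1/2}. \tag{A5}
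$$

*Step 2: the selected law is spread.* Redraw $(Z_i)_{i\in J}$ conditionally on $\mathcal G_J$, and denote the resulting quantities by primes. The new sample has the same law as the old one, so (A3) holds for both. Therefore
$$
\tilde\theta\wedge\tilde\theta'=\theta_0\wedge(\tilde\theta'-\tilde\theta)+O_\prec(1/n)=\frac1n\sum_{i\in J}(\zeta_i'-\zeta_i)+O_\prec(1/n).
$$
Unconditionally, the summands are independent, identically distributed, bounded and centered. Their variance is $2E\,\mathrm{Var}(\zeta\mid O)$, which is positive by Assumption 6(d). The Berry–Esseen theorem gives
$$
\mathrm{pr}(|\tilde\theta\wedge\tilde\theta'|\le n^{-9/10})\le Cn^{1/10}|J|^{-1/2}\le Cn^{-1/10}.
$$
By Markov's inequality, $\pi_{\hat p}$ fails to be spread with probability $O(n^{-1/10}/\lambda_n)=O(n^{-2/25})$.

*Step 3: conclusion.* Since $\max_{\mathcal T_n}|N^\circ|\prec1$, this failure event contributes $o(1)$ in $L^1$. Combining (A5) with Lemma A4 gives
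$$
E\{\chi(N_n)\mid\mathcal G_J\}-\int E\chi\{N^\circ(\theta)\}\,\pi_{\hat p}(d\theta)\to0\quad\text{in }L^1 .
$$
For $\chi=\cos(u\,\cdot)$ and $\chi=\sin(u\,\cdot)$, Lemma A2 shows that the integrand converges uniformly in $\theta$ to its value under $\mathcal N(0,\nu^2)$. This is Condition G.

For $\chi(x)=x^4$, Lemma A2 gives $\sup_nEN_n^4<\infty$. Condition R and the bound on $EW_n^4$ follow. Since $|J|=o(\sqrt n)$, Theorem 1 gives the stated expansion.

*Part (b).* Write $N'=N(\theta_0;\{Z_1,\dots,Z_n\})$. By (A4), for any candidate $\varphi$ the remainder of $T_n(\theta_0)$ is
$$
N_n=G_ng+N'+o_{L^2}(1),\qquad g=\varphi_{\theta_0}-\varphi .
$$
In particular, $N_n^2$ is uniformly integrable.

For an independent unit $Z$, $\Delta_{\theta_0}(Z;\mathcal S)$ is a combination of conditionally independent centered residuals. Its absolute coefficients sum to at most $C(1+K_Z)$, outside a negligible event. Hence $E\Delta_{\theta_0}^2=O(1)$. For any $J_n$ of size $o(n)$, the Efron–Stein inequality gives
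$$
\|N_n-E(N_n\mid\mathcal G_{J_n})\|_2^2\le E\,\mathrm{Var}(N_n\mid Z_i,\ i\notin J_n)\le C|J_n|/n+o(1)\to0 .
$$
Condition R would therefore force $N_n\to0$ in $L^2$.

However, Lemma A1 gives
$$
\mathrm{Cov}(N',G_ng)=E\big[g(Z)\,E\{\Delta_{\theta_0}(Z;\mathcal S)\mid Z\}\big]\to0,
$$
where $\mathcal S$ has $n-1$ units. Also $EN'^2\to\nu^2$, as in Lemma A2. Thus $\liminf_nEN_n^2\ge\nu^2>0$, a contradiction. ∎
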